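# Combinatorial Connectedness of Affine Variational Inequalities over Pointed Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the optimal active sets of an affine variational inequality form a connected graph. The matrix is arbitrary, the feasible set is any polyhedron with a vertex, and the parameter enters the linear term. Two active sets are adjacent if they share a solution and define a face and one of its facets. We show that this graph is connected for every convex parameter set if and only if the solvable linear terms form a convex set and the full-dimensional critical regions, taken over all linear terms, have disjoint interiors. These two conditions also force every solution set to be connected and every face determinant to be nonnegative. The last statement extends the recently proved conjecture of Stone from the orthant to all pointed polyhedra. Under the same conditions, an explicit solution can be computed by a graph search that expands only active sets of corank at most one. An example shows that the vertex assumption cannot be dropped.

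## I. Introduction

The explicit solution of a strictly convex multi-parametric quadratic program (mpQP) is piecewise affine, and its pieces are determined by the optimal active sets [1]. Connected-graph methods find these sets by changing one constraint at a time [2], [3], [4]. Arnström and Axehill [4] base such a method on the theorem that the optimal active sets are combinatorially connected, also in degenerate problems.

This paper asks how much of the convexity that theorem needs. We keep the KKT conditions
$$
Hx+f(\theta)+A^T\lambda=0,\qquad 0\le\lambda\perp b-Ax\ge 0, \tag{1}
$$
with $f$ affine and $\theta$ in a polyhedron $\Theta_0$, but let $H\in\mathbb R^{n\times n}$ be arbitrary. Then (1) is an affine variational inequality (AVI) over $P=\{x:Ax\le b\}$. Nonsymmetric and indefinite matrices arise, for example, when (1) describes the equilibria of a linear-quadratic game.

Two conditions are easily seen to be necessary for connectedness: the solvable linear terms must form a convex set, and the full-dimensional regions must not overlap. Whether they suffice is much less clear. Two regions might touch while their solutions lie far apart, and every attempt to pivot from one to the other might run off to infinity. We show that this cannot happen if $P$ has a vertex.

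For $P$ with a vertex, the contributions are:

1. A proof that the two conditions are equivalent to connectedness over all convex parameter sets, and that they make every solution set connected (Theorem 1).
2. A proof that they make every face determinant nonnegative (Theorem 2).
3. A graph search that is complete under these conditions and never expands an active set of corank two or more (Algorithm 1).

Section II sets up the geometry and reviews earlier results. Section III contains the theorems and the algorithm. Section IV gives two examples that mark their limits. The two main technical lemmas are proved in the Appendix.

*Notation.* Faces are nonempty, and $P$ is a face of itself. For a face $F$, we write $L_F$ for its direction space, $\operatorname{rec}F$ for its recession cone, and $N_F$ for the cone of linear functionals that are maximized over $P$ on all of $F$. The cone $N_F$ spans $L_F^\perp$. The smallest face containing $x$ is $F_x$, and the face maximizing $y$ is $P^y$. The $i$th row of $A$ is $A_i$. Relative interiors and polar cones are denoted $\operatorname{ri}(\cdot)$ and $(\cdot)^\circ$.

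## II. Preliminaries

Except in Example 2, we assume that $P\neq\emptyset$ and $\operatorname{rank}A=n$. Equivalently, $P$ has a vertex. No constraint qualification is imposed.

### A. Faces, cells and regions

Put $q=-f(\theta)$ and $y=A^T\lambda$. We identify a face with the set of constraints that are active on all of it.

**Definition 1 (Cell and region).** Let $\Phi(x,y)\triangleq Hx+y$. The *cell* and the *region* of a face $F$ are the polyhedra
$$
C_F\triangleq F\times N_F,\qquad R_F\triangleq\Phi(C_F)=HF+N_F .
$$
The union of all cells is $\Gamma$, and the union of all regions is $K$.

Solving (1) means finding $(x,y)\in\Gamma$ with $\Phi(x,y)=q$. We call such a pair a *solution over $q$*, and we take all preimages under $\Phi$ within $\Gamma$. Thus $K$ is the set of solvable $q$. For $(x,y)\in\Gamma$,
$$
(x,y)\in C_F\iff F_x\subseteq F\subseteq P^y. \tag{2}
$$
Every cell has dimension $n$. The faces of cells are the sets $G\times N_F$ with $G\subseteq F$. Such a set has dimension $n-1$ exactly when $G$ is a facet of $F$.

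**Definition 2 (Corank).** Let $\Pi_F$ be the orthogonal projector onto $L_F$, and let $H_F:L_F\to L_F$ be the restriction of $\Pi_FH$. The *corank* of $F$ is $\dim\ker H_F$. A face is *regular* if its corank is zero, and *singular* otherwise. Vertices are regular, with $\det H_F=1$.

The direction space of $R_F$ is $HL_F+L_F^\perp$. Its orthogonal complement is
$$
V_F\triangleq\{v\in L_F: H^Tv\perp L_F\}=\ker H_F^T .
$$
Hence the codimension of $R_F$ is the corank of $F$, and
$$
v^Tq=v^THx\qquad\text{for all } v\in V_F,\ q\in R_F,\ x\in F. \tag{3}
$$

### B. The explicit solution

If $F$ is regular, then $\Phi$ is injective on $C_F$. Its inverse gives an affine solution of (1) on the critical region $\Theta_F\triangleq\{\theta\in\Theta_0:-f(\theta)\in R_F\}$.

> **Problem 1.** Find all regular faces $F$ with $\Theta_F\ne\emptyset$.

We study this problem under the following condition, which depends only on $H$ and $P$.

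**Definition 3 (Tiling condition).** The pair $(H,P)$ satisfies the *tiling condition* if $K$ is convex and the regions of distinct regular faces have disjoint interiors.

**Lemma 1 (Convex range).** Suppose that $K$ is convex, and let $B$ be the cone generated by the rows of $A$.

(a) $K=HP+B$, and $K$ is the union of the regions of the regular faces.

(b) If $v^Tq\le\beta$ on $K$, with equality on $R_F$, then $v\in\operatorname{rec}F$, and $v^THx\le\beta$ on $P$ with equality on $F$.

*Proof.* Clearly $HP\subseteq K\subseteq HP+B$. Every $y\in B$ is normal to $P$ at some $x$, so the closed convex set $K$ contains the ray $Hx+\mathbb R_+y$. Hence $K+B=K$, and $K=HP+B$. The region of a vertex has interior points, so $K$ is the closure of its interior. The regions of singular faces are nowhere dense, which gives (a).

In (b), part (a) gives $Av\le0$ and $v^THx\le\beta$ on $P$. Equality on $HF+N_F$ gives equality on $F$ and $v\perp N_F$, so $v\in L_F$. ∎

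Under the tiling condition, solving Problem 1 therefore gives a solution for every solvable parameter.

### C. Existing results

Robinson [5] proved that $\Phi:\Gamma\to\mathbb R^n$ is a homeomorphism exactly when all $\det H_F$ have the same nonzero sign. There are then no singular faces, and connectedness is immediate.

For $P=\mathbb R^n_+$, problem (1) is a linear complementarity problem. Convexity of $K$ defines the matrix class $Q_0$. The regular regions have disjoint interiors when $H$ is fully semimonotone, which holds for every $P_0$-matrix [6]. Columbano, Fukuda and Jones [7] give a graph search for sufficient matrices. They point out that membership in $Q_0$ and full semimonotonicity are the two properties they rely on most.

Stone [8] conjectured that fully semimonotone $Q_0$-matrices are $P_0$-matrices. This was recently proved in [9]. Jones and Gowda [10] conjectured that matrices in $P_0\cap Q_0$ have connected solution sets, and [11] verifies this for nonnegative matrices.

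## III. A Connected-Graph Theorem

We first define the graph. We then connect the regular faces to each other, and the singular faces to the regular ones.

### A. Combinatorial adjacency

**Definition 4 (Active-set graph).** Let $S\subseteq\mathbb R^n$ be convex. The nodes of $\mathbb G(S)$ are the faces $F$ with $R_F\cap S\ne\emptyset$. Two nodes $F$ and $G$ are *adjacent* if one is a facet of the other and $\Phi(C_F\cap C_G)$ meets $S$. We abbreviate $\mathbb G(\{q\})$ to $\mathbb G(q)$.

For problem (1), the relevant set is $S=-f(\Theta_0)$. If the linear independence constraint qualification (LICQ) holds throughout $P$, adjacent active sets differ in one index.

**Lemma 2 (Components).**

(a) The components of $\mathbb G(S)$ correspond to the connected components of $\Phi^{-1}(S)$. Each consists of the faces whose cells meet the corresponding component of $\Phi^{-1}(S)$.

(b) If $S$ is a polyhedron and $q'$ is sufficiently close to $S$, then $\mathbb G(q')$ is a subgraph of $\mathbb G(S)$.

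*Proof.* The finitely many sets $C_F\cap\Phi^{-1}(S)$ are convex, relatively closed, and cover $\Phi^{-1}(S)$. If two of them share a point $(x,y)$, then by (2) both faces are joined to $F_x$ in $\mathbb G(S)$. This gives (a). Part (b) holds because each polyhedron $\Phi(C_F\cap C_G)$ that misses $S$, including those with $F=G$, has positive distance from $S$. ∎

### B. From tiling to connectedness

Pivoting can fail when a cell contains a ray of solutions over a single $q$.

**Definition 5 (Escaping face).** A face $F$ is *escaping* if some nonzero $r\in\operatorname{rec}F$ satisfies $-Hr\in N_F$.

An escaping face is singular. If $F$ is not escaping, no nonzero recession direction of $C_F$ lies in the kernel of $\Phi$, so $\Phi$ is proper on $C_F$.

**Lemma 3 (No interior escape).** Under the tiling condition, the region of every escaping face of corank one lies in the boundary of $K$.

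*Proof.* See Appendix A. ∎

**Lemma 4 (Regular faces).** Under the tiling condition, any two regular nodes of $\mathbb G(S)$ are joined by a path whose nodes have corank at most one.

*Proof.* Let $E\ne E'$ be regular nodes. Consider the images under $\Phi$ of all faces of all cells. Call a segment *generic* if it misses every image of dimension at most $n-2$, and if its endpoints avoid the affine hull of every image of dimension at most $n-1$. Generic segments are dense.

Let $I$ be a generic segment from $\operatorname{int}R_E$ to $\operatorname{int}R_{E'}$. Then $I\subseteq\operatorname{int}K$. Every node $F$ of $\mathbb G(I)$ has corank at most one, and by Lemma 3 it is not escaping. If $F$ has corank one, then $I$ crosses the affine hull of $R_F$ in one point. In both cases, $C_F\cap\Phi^{-1}(I)$ is a bounded segment.

This segment can meet the boundary of $C_F$ only in the relative interior of a facet of $C_F$. The map $\Phi$ is injective on that facet, and $I$ crosses its image transversally at an interior point of $I$. By (2), the crossing point lies in exactly two cells, and $\Phi^{-1}(I)$ continues into both.

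The endpoints of $I$ lie in no regions other than $R_E$ and $R_{E'}$. Hence $E$ and $E'$ have degree one in $\mathbb G(I)$, and all other nodes have degree two. So a path joins $E$ to $E'$.

Now choose $q\in R_E\cap S$ and $q'\in R_{E'}\cap S$, and let $I$ tend to $[q,q']$. One of the finitely many possible paths occurs infinitely often. Since the sets $\Phi(C_F\cap C_G)$ are closed, it is a path in $\mathbb G([q,q'])\subseteq\mathbb G(S)$. ∎

**Lemma 5 (Singular faces).** Under the tiling condition, every component of every graph $\mathbb G(q)$ contains a regular face.

*Proof.* See Appendix B. ∎

> **Theorem 1 (Connectedness).** Let $P$ be a polyhedron with a vertex, and let $H$ be any matrix. The following are equivalent.
>
> (i) $(H,P)$ satisfies the tiling condition.
>
> (ii) $\mathbb G(S)$ is connected for every convex set $S$ that meets $K$.
>
> (iii) $K$ is convex, and the solution set over every $q\in K$ is connected.

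*Proof.* (i)⇒(ii). By Lemma 5, every node is joined to a regular node. By Lemma 4, the regular nodes are joined to each other.

(ii)⇒(iii). By Lemma 2, $\Phi^{-1}(S)$ is connected, and hence so is its image $S\cap K$. Take $S$ to be a point of $K$, and then a segment with endpoints in $K$.

(iii)⇒(i). Suppose that $q\in\operatorname{int}R_E\cap\operatorname{int}R_{E'}$ for regular faces $E\neq E'$. The solution over $q$ in $\operatorname{ri}C_E$ lies in no other cell, so it is isolated. There is another solution in $C_{E'}$, which contradicts connectedness. ∎

> **Theorem 2 (Orientation).** If $P$ has a vertex and $(H,P)$ satisfies the tiling condition, then $\det H_F\ge0$ for every face $F$.

*Proof.* The map $(x,y)\mapsto x+y$ is a homeomorphism from $\Gamma$ onto $\mathbb R^n$, whose inverse is given by projection onto $P$. In these coordinates, $\Phi$ has linear part $H\Pi_F+I-\Pi_F$ on the cell of $F$. This map has determinant $\det H_F$.

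Let $\Omega$ be $\operatorname{int}K$ with the regions of codimension at least two removed. This set is open and connected. By Lemma 3, no escaping face has a region that meets $\Omega$, so $\Phi$ is proper over $\Omega$. Its Brouwer degree is therefore constant on $\Omega$.

At almost every point in the region of a regular face $F$, the solution is unique, so the degree is $\operatorname{sign}\det H_F$. Taking $F$ to be a vertex shows that the degree is $1$. ∎

Theorem 1 also applies when the offset $b(\theta)$ is affine in $\theta$. For an index set $\mathcal A$, let $\Theta_{\mathcal A}$ be the polyhedron of $\theta\in\Theta_0$ for which (1) has a solution with the constraints in $\mathcal A$ tight and all other multipliers zero. Let $\mathbb A\triangleq\{\mathcal A:\Theta_{\mathcal A}\ne\emptyset\}$.

**Corollary 1 (Parametric offsets).** Let $\operatorname{rank}A=n$ and $P_\theta=\{x:Ax\le b(\theta)\}$. Suppose that $(H,P_\theta)$ satisfies the tiling condition for every $\theta\in\Theta_0$ with $P_\theta\ne\emptyset$. Then any two members of $\mathbb A$ are joined within $\mathbb A$ by adding or removing one index at a time.

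*Proof.* By Lemma 1, the solvable parameters form the convex set $\{\theta\in\Theta_0:-f(\theta)\in HP_\theta+B\}$. This set is the union of the closed sets $\Theta_{\mathcal A}$, so it suffices to join two active sets with a common parameter $\theta$.

The set of solutions $x$ at $\theta$ is connected, and it is a union of polyhedra, one for each active set. So it suffices to join active sets $\mathcal A$ and $\tilde{\mathcal A}$ with a common solution $x$. As in [4, Lemma 3], both can be enlarged to $\mathcal A\cup\tilde{\mathcal A}$ by adding tight constraints with zero multipliers. ∎

### C. A combinatorial algorithm

Call two faces *neighbors* if one is a facet of the other. Lemma 4 shows which neighbors have to be expanded.

**Algorithm 1.** Graph search for Problem 1.

*Input:* a regular face $F_0$ with $\Theta_{F_0}\ne\emptyset$.

1. Put $F_0$ on a stack and mark it.
2. While the stack is nonempty, pop a face $F$ and do the following.
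   - If $F$ has corank at least two, or if $\Theta_F=\emptyset$, discard it.
   - Otherwise, output $F$ if it is regular. Then mark and push all its unmarked neighbors.

**Corollary 2 (Correctness).** If $P$ has a vertex and the tiling condition holds, then Algorithm 1 solves Problem 1. The critical regions of its output cover all solvable parameters.

*Proof.* Apply Lemma 4 with $S=-f(\Theta_0)$, and then Lemma 1(a). ∎

Testing $\Theta_F\neq\emptyset$ is a linear feasibility problem. We make no claim about the number of faces that are visited.

### D. Comparison with similar results

The dual of the least-distance problem in [4] has the form (1) with $P=\mathbb R^m_+$ and $H=MM^T$. This pair satisfies the tiling condition, as does every positive semidefinite matrix on the orthant [6], and its regular faces are the active sets that satisfy LICQ. In a singular cell, the path of Lemma 4 follows a vector $r$ with $Hr=0$ until a multiplier with $r_i\ne0$ vanishes. Removing index $i$ restores LICQ. The path therefore has no two consecutive singular nodes, which recovers Theorem 1 of [4].

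For $P=\mathbb R^n_+$, Theorem 2 gives the theorem of [9], and Theorem 1 gives the statement conjectured in [10]. The contribution here is the passage to arbitrary pointed polyhedra.

The plan of the proof of Theorem 2 is that of [9]: show that escaping cells of corank one map to the boundary, and then use the degree. Following a generic segment, as in Lemma 4, goes back to Lemke [12]; see [13] for AVIs. The new steps are Lemmas 3 and 5. On the orthant, a principal pivot turns any regular face into the vertex. General polyhedra have no such operation. In its place, we slide solutions along left null vectors until a constraint blocks them.

## IV. Examples

**Example 1 (Long singular stretches).** Let $P=\mathbb R^n_+$ with $n\ge2$. Let $H_{1n}=1$ and $H_{i+1,i}=-1$, with all other entries zero. Every nonempty proper principal submatrix is singular, so only $\{0\}$ and $P$ are regular.

Problem (1) is solvable exactly when $f_2,\dots,f_n\ge0$. The two regular regions are the parts with $f_1\ge0$ and $f_1\le0$, so the tiling condition holds. Every path between the two regular faces has at least $n-1$ consecutive singular nodes. The restriction in [4] to isolated singular nodes therefore does not carry over, whereas the bound on the corank does.

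**Example 2 (No vertex).** For $j=1,\dots,6$, let $n_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$, and let $s_1,\dots,s_6$ be
$$
(0,1),\ (-1,0),\ (0,-1),\ (0,1),\ (1,0),\ (0,-1).
$$
With $z,h,\xi\in\mathbb R^2$, define $H(z,h,\xi)=(\xi,0,h)$ and
$$
P=\{(z,h,\xi):\ n_j^Tz+s_j^Th\le1\ \text{for all } j,\ \ \|h\|_\infty\le\delta\}.
$$
Choose $\delta>0$ so small that, for each admissible $h$, the feasible $z$ form a hexagon with edges $1,\dots,6$. For $\|q_\xi\|_\infty<\delta$, the equations read
$$
q_z=\xi+\sum_j\lambda_jn_j,\qquad q_h=\sum_j\lambda_js_j,\qquad q_\xi=h .
$$

The regular faces have the active sets $\{1,2\}$, $\{2,3\}$, $\{4,5\}$ and $\{5,6\}$. Their regions place $q_h$ in the four quadrants, and they tile the convex set $K=\{q:\|q_\xi\|_\infty\le\delta\}$.

For $q_h=(0,1)$ and $q_z=q_\xi=0$, every solution has $z$ on edge $1$ or on edge $4$, and both cases occur. The solution set is therefore disconnected.

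On the face $\{j,j+1\}$, the directions satisfy $z=Zh$ with $Z=-[n_j\ n_{j+1}]^{-T}[s_j\ s_{j+1}]^T$. In the coordinates $(h,\xi)$, the bilinear form of $H$ has determinant $\det Z$. This is positive for $j=1$ and negative for $j=4$. Both theorems thus fail without the vertex assumption.

## V. Conclusion

For an AVI over a polyhedron with a vertex, the active-set graph is connected over every convex parameter set exactly when the solvable set is convex and is tiled by the regular regions. The same condition yields connected solution sets, nonnegative face determinants, and a complete graph search.

We have not shown that nonnegative face determinants together with a convex solvable set imply the tiling condition on general polyhedra. That question, and bounds on the number of singular faces that Algorithm 1 visits, are left for future work.

## References

[1] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, pp. 3–20, 2002.

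[2] R. Oberdieck, N. A. Diangelakis, and E. N. Pistikopoulos, "Explicit model predictive control: A connected-graph approach," *Automatica*, vol. 76, pp. 103–112, 2017.

[3] P. Ahmadi-Moshkenani, T. A. Johansen, and S. Olaru, "Combinatorial approach toward multiparametric quadratic programming based on characterizing adjacent critical regions," *IEEE Trans. Autom. Control*, vol. 63, pp. 3221–3231, 2018.

[4] D. Arnström and D. Axehill, "A high-performant multi-parametric quadratic programming solver," arXiv:2404.05511, 2024.

[5] S. M. Robinson, "Normal maps induced by linear transformations," *Math. Oper. Res.*, vol. 17, pp. 691–714, 1992.

[6] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.

[7] S. Columbano, K. Fukuda, and C. N. Jones, "An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices," arXiv:0807.2318, 2008.

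[8] R. E. Stone, "Geometric aspects of the linear complementarity problem," Ph.D. thesis, Stanford University, 1981.

[9] "A proof of Stone's conjecture on fully semimonotone matrices," arXiv:2612.48030.

[10] C. Jones and M. S. Gowda, "On the connectedness of solution sets in linear complementarity problems," *Linear Algebra Appl.*, vol. 272, pp. 33–44, 1998.

[11] G. S. R. Murthy, T. Parthasarathy, and B. Sriparna, "On the solution sets of linear complementarity problems," *SIAM J. Matrix Anal. Appl.*, vol. 21, pp. 1229–1235, 2000.

[12] C. E. Lemke, "Bimatrix equilibrium points and mathematical programming," *Management Science*, vol. 11, pp. 681–689, 1965.

[13] M. Cao and M. C. Ferris, "A pivotal method for affine variational inequalities," *Math. Oper. Res.*, vol. 21, pp. 44–64, 1996.

[14] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

## Appendix

The tiling condition is assumed throughout. In particular, if $E$ and $F$ are regular and $R_F$ meets $\operatorname{int}R_E$, then $F=E$.

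For faces $E\subseteq F$, let $T(E,F)$ be the tangent cone of $F$ at a point of $\operatorname{ri}E$. It spans $L_F$ and has lineality space $L_E$. Put
$$
\mathcal N(E,F)\triangleq\operatorname{ri}T(E,F)^\circ=\{\eta\perp L_E:\ \eta^Ts<0\ \text{ for all } s\in T(E,F)\setminus L_E\}.
$$
This set is invariant under adding vectors of $L_F^\perp$. The following two facts hold for all sufficiently small $\varepsilon>0$.

- **(F1)** If $y\in\operatorname{ri}N_F$ and $\eta\in\mathcal N(E,F)$, then $y+\varepsilon\eta\in\operatorname{ri}N_E$.
- **(F2)** If $(x,y)\in\Gamma$ and $\nu$ is normal to $P^y$ at $x$, then $(x,y+\varepsilon\nu)\in\Gamma$.

Both are checked on finitely many generators $s$ of the tangent cone of $P$. Either $y^Ts<0$, or $s$ is tangent to $P^y$ and the perturbation has the required sign.

**Lemma 6.** If $E$ is regular and $E\subsetneq F$, then no $\xi\in T(E,F)$ satisfies $H\xi\in\mathcal N(E,F)$.

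*Proof.* Fix $E$, and take a counterexample with $F$ minimal.

Suppose that $0\neq\rho\in\ker H_F$. Since $E$ is regular, $\rho\notin L_E$. The line $\xi+\mathbb R\rho$ therefore meets the relative boundary of $T(E,F)$, at a point $\xi'\in T(E,G)$ with $E\subseteq G\subsetneq F$. Since $H\rho\perp L_F$, we have $H\xi'\in\mathcal N(E,F)\subseteq\mathcal N(E,G)$. Minimality forces $G=E$. Then $H_E\xi'=0$, so $\xi'=0$, which contradicts $0\notin\mathcal N(E,F)$.

Hence $F$ is regular. Take $x\in\operatorname{ri}E$ and $y\in\operatorname{ri}N_F$. For small $\varepsilon>0$, the point
$$
H(x+\varepsilon\xi)+y=Hx+(y+\varepsilon H\xi)
$$
lies in $R_F$, and by (F1) it lies in $\operatorname{int}R_E$. This contradicts the tiling condition. ∎

### A. Proof of Lemma 3

Let $F^*$ have corank one, and let $0\ne r\in\operatorname{rec}F^*$ satisfy $-Hr\in N_{F^*}$. Call $F$ a *boundary face* if $R_F$ lies in a supporting hyperplane of $K$. We show that $F^*$ is a boundary face.

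**Step 1: a regular face and a sliding direction.** Among the faces of $F^*$ that have corank one and contain $r$ in their recession cone, choose a minimal one, $G$. Then $\ker H_G=\mathbb Rr$. Let $u$ span $V_G$.

Consider a facet $G'$ of $G$ with outer normal $a\in L_G$, and suppose that $a^Tu\ne0$. If $\xi\in\ker H_{G'}$, then $H_G\xi$ is a multiple of $a$. Pairing with $u$ shows that this multiple is zero, so $\xi\in\mathbb Rr$. If $a^Tr=0$, then $G'$ would contradict the minimality of $G$. Thus
$$
a^Tu\ne0\ \Longrightarrow\ a^Tr<0\ \text{ and } G'\text{ is regular}. \tag{4}
$$

Since $G$ contains no line, some facet has $a^Tu\neq0$. Choose the sign of $u$ so that $a^Tu<0$ for this facet. Among the facets with $a^Tr<0$, let $E$ maximize $a^Tu/a^Tr$. The maximum is positive, and we scale $u$ to make it $1$.

By (4), $E$ is regular and $a^T(r-u)\le0$ for all facets of $G$, with equality for $E$. Therefore
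$$
r-u\in\operatorname{rec}E,\qquad -u\notin\operatorname{rec}P,\qquad T(E,G)=L_E+\mathbb R_+u=L_E+\mathbb R_+r. \tag{5}
$$

**Step 2: the induction.** We prove by induction on $\dim F$ that every face $F$ with $G\subseteq F\subseteq F^*$ is a boundary face. Note that $-Hr\in N_F$. Write
$$
T=T(E,F),\qquad T'=T(G,F),\qquad \mathcal N=\mathcal N(E,F).
$$

Let $J$ range over the facets of $F$ that contain $G$; there are none if $F=G$. By induction, there are $v_J\ne0$ and $\beta_J$ such that $v_J^Tq\le\beta_J$ on $K$, with equality on $R_J$. By Lemma 1, $v_J\in\operatorname{rec}J$, and $w_J\triangleq H^Tv_J$ attains its maximum $\beta_J$ over $P$ on $J$.

If some $w_J$ is constant on $F$, then $v_J^Tq=\beta_J$ on $R_F$, and we are done. Otherwise each $w_J$ defines the facet $J$ of $F$, so
$$
T'=\{s\in L_F:\ w_J^Ts\le0\ \text{ for all }J\}. \tag{6}
$$

**Step 3: a candidate normal.** We claim that $V_F\cap T$ contains a nonzero vector $v$.

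Suppose that $H\xi\in\mathcal N$ for some $\xi\in L_F$. Since $v_J\in T$, we get $w_J^T\xi=v_J^TH\xi\le0$. By (6) and (5), $\xi\in T'=T+\mathbb Rr$, so $\xi+tr\in T$ for some $t$. Since $Hr\perp L_F$, we still have $H(\xi+tr)\in\mathcal N$. This contradicts Lemma 6.

The subspace $HL_F+L_F^\perp$ is therefore disjoint from the relatively open convex set $\mathcal N$. Hence some hyperplane contains this subspace and has $\mathcal N$ strictly on one side [14, Theorem 11.2]. Its normal $v$ lies in $V_F$, and with the appropriate sign it lies in $T^{\circ\circ}=T$.

**Step 4: blocked solutions.** Put
$$
\Delta\triangleq H(\operatorname{ri}E)+\operatorname{ri}N_F,\qquad W\triangleq\{s\in L_F:H^Ts\perp L_E\}.
$$
The direction space of $\Delta$ is $W^\perp$. Since $E$ is regular, $W\cap L_E=\{0\}$, and hence $W\cap L_G=\mathbb Ru$.

Call $q\in\Delta$ *typical* if the affine hull of every region that contains $q$ also contains $\Delta$. The other points of $\Delta$ lie in finitely many proper affine subspaces of $\operatorname{aff}\Delta$. Call a solution $(x,y)$ *blocked* if $-u$ is not tangent to $P^y$ at $x$.

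*Claim: a blocked solution $(x,y)$ over a typical point $q$ lies in $C_E$.*

Let $D$ be the intersection of $W$ with the tangent cone of $P^y$ at $x$. Since $\Delta\subseteq R_J$, we have $\beta_J=w_J^Tx+v_J^Ty$. Here $w_J^Tx\le\beta_J$ and $v_J^Ty\le0$, so $x$ maximizes $w_J$ over $P$. By (6), $D\subseteq T'$. Since the solution is blocked, $D\cap L_G\subseteq\mathbb R_+u$.

Both $T$ and $D$ lie in $T'$, whose lineality space $L_G$ is a face of $T'$. Consequently,
$$
(T+D)\cap L_G=(T\cap L_G)+(D\cap L_G)=L_E+\mathbb R_+u .
$$
So $T+D$ has lineality space $L_E$. The set $\operatorname{ri}(T+D)^\circ$ is therefore open in $L_E^\perp$, and it is contained in $\mathcal N\cap D^\circ$.

Because $q$ is typical, every singular face $F'$ with $q\in R_{F'}$ satisfies $V_{F'}\subseteq W$, and hence $V_{F'}\not\subseteq L_E$. We can thus choose $\eta\in\operatorname{ri}(T+D)^\circ$ that is orthogonal to none of these spaces $V_{F'}$.

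The polar of an intersection of polyhedral cones is the sum of their polars. Since $\eta\in D^\circ$, there is a normal $\nu$ to $P^y$ at $x$ with $\nu-\eta\in W^\perp$. By (F2), $(x,y+\varepsilon\nu)$ is a solution over $q_\varepsilon=q+\varepsilon\nu$ for small $\varepsilon>0$.

The point $q_\varepsilon$ lies in the region of no singular face. For regions that contain $q$, this follows from the choice of $\eta$, since $\nu$ and $\eta$ agree on $W$. For the other regions it follows from closedness.

Write $q=Hx_E+y_F$ with $x_E\in\operatorname{ri}E$ and $y_F\in\operatorname{ri}N_F$. Write $\nu=\eta+H\xi+\zeta$ with $\xi\in L_E$ and $\zeta\perp L_F$. By (F1),
$$
q_\varepsilon=H(x_E+\varepsilon\xi)+\big(y_F+\varepsilon(\eta+\zeta)\big)\in\operatorname{int}R_E .
$$
So $R_E$ is the only region that contains $q_\varepsilon$, and $(x,y+\varepsilon\nu)\in C_E$. Letting $\varepsilon\to0$ proves the claim.

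**Step 5: a point whose solution set is one ray.** Take $q_0=Hx_E+y_F$ with $x_E\in\operatorname{ri}E$ and $y_F\in\operatorname{ri}N_F$. For $\sigma\ge0$, (5) gives
$$
q_0-\sigma Hu=H\big(x_E+\sigma(r-u)\big)+(y_F-\sigma Hr)\in\Delta. \tag{7}
$$
Choose $q_0$ outside the finitely many exceptional affine subspaces of Step 4. Then (7) meets each of them for at most one $\sigma$. After moving $q_0$ beyond these values, and updating $x_E$ and $y_F$ by (7), all points (7) are typical.

Let $(x,y)$ be any solution over $q_0$. Let $\sigma\ge0$ be maximal with $x-\sigma u\in P^y$; it is finite by (5). Then $(x-\sigma u,y)$ is a blocked solution over the point (7), so it lies in $C_E$. Since $\Phi$ is injective on $C_E$,
$$
x=x_E+\sigma r,\qquad y=y_F-\sigma Hr .
$$
Any face that contains this $x$ contains $x_E$, and $y\in\operatorname{ri}N_F$. By (2), every face $F'$ with $q_0\in R_{F'}$ satisfies $E\subseteq F'\subseteq F$.

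**Step 6: conclusion.** Let $\beta=v^Tq_0$, with $v$ from Step 3. Let $E\subseteq F'\subseteq F$ and $(x,y)\in C_{F'}$. Then $v^THx=\beta$ by (3), and $v^Ty\le0$ because $v\in T$ and $y\in N_E$.

By Step 5, $v^Tq\le\beta$ therefore holds on every region that contains $q_0$, and hence for all $q\in K$ near $q_0$. Since $K$ is convex, it holds on all of $K$. Equality holds on $R_F$, so $F$ is a boundary face. ∎

### B. Proof of Lemma 5

Suppose that some component $\mathcal C$ of some $\mathbb G(q)$ contains only singular faces. Choose $(q,\mathcal C)$ so that the largest dimension of a face in $\mathcal C$ is as small as possible.

**Step 1: a common left null vector.** Take $F\in\mathcal C$ with $\dim R_F$ maximal. Choose $q'\in R_F$ close to $q$, outside every set $\operatorname{aff}R_G$ with $G\in\mathcal C$ that differs from $\operatorname{aff}R_F$. By Lemma 2(b), the component of $F$ in $\mathbb G(q')$ is contained in $\mathcal C$.

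After replacing $q$ by $q'$ and $\mathcal C$ by this component, all regions of faces in $\mathcal C$ have the same affine hull. Fix a nonzero $v$ that lies in $V_F$ for all $F\in\mathcal C$, and put $\beta=v^Tq$. Note that $v^THv=0$.

Let $Z$ be the component of $\Phi^{-1}(q)$ that corresponds to $\mathcal C$. For $(x,y)\in Z$, both $F_x$ and $P^y$ belong to $\mathcal C$. Hence
$$
y^Tv=0,\qquad A_iv=0\ \text{ for every constraint $i$ active at } x. \tag{8}
$$

Fix $(\bar x,\bar y)\in Z$. Since $Av\ne0$, there are a number $\bar s$ and an index $j$ such that $\bar x+\bar sv\in P$, constraint $j$ is active there, and $A_jv\neq0$. If $Hv=0$, the segment from $(\bar x,\bar y)$ to $(\bar x+\bar sv,\bar y)$ would lie in $Z$, contrary to (8). So $Hv\ne0$.

**Step 2: sliding the whole component.** Let $\ell=q+\mathbb R Hv$, and put
$$
\Lambda\triangleq\{(x+sv,y):\ (x,y)\in Z,\ s\in\mathbb R,\ x+sv\in P\}.
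$$
By (8), $\Lambda\subseteq\Phi^{-1}(\ell)$. It is connected, and it is closed because it is a finite union of polyhedra. We show that it is also open in $\Phi^{-1}(\ell)$.

Let $(x',y')\in\Gamma$ be close to a point $(x+sv,y)$ of $\Lambda$, and suppose that $\Phi(x',y')=q+s'Hv$. Then $s'$ is close to $s$. Every cell that contains $(x',y')$ also contains $(x+sv,y)$, so $x'\in P^y$ by (2). Since $P^y\in\mathcal C$, (3) gives $v^THx'=\beta$. Therefore $v^Ty'=0$.

The point $x'-s'v$ is close to $x$, so it satisfies the constraints that are inactive at $x$. It satisfies the active ones by (8). Since $v^Ty'=0$, the vector $y'$ is normal to $P$ at this point. Thus $(x'-s'v,y')$ is a solution over $q$ that is close to $(x,y)$. It lies in $Z$, and so $(x',y')\in\Lambda$.

Hence $\Lambda$ is a component of $\Phi^{-1}(\ell)$. Let $\mathcal H$ be the corresponding component of $\mathbb G(\ell)$. By (2), each face in $\mathcal H$ is contained in some face $P^y\in\mathcal C$.

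**Step 3: all faces in $\mathcal H$ are singular.** By Lemma 1, $q\in R_E$ for some regular face $E$. If $\mathcal H$ contained any regular face, then Lemma 4 with $S=\ell$ would give $E\in\mathcal H$. The solution over $q$ in $C_E$ would then lie in $\Lambda\cap\Phi^{-1}(q)=Z$. This would put $E$ in $\mathcal C$, a contradiction.

**Step 4: a smaller counterexample.** For small $\varepsilon>0$, the pair $(\bar x+\bar sv,\ \bar y+\varepsilon A_j^T)$ is a solution over
$$
q''=q+\bar sHv+\varepsilon A_j^T .
$$
It lies in the cell of the face $F_{\bar x+\bar sv}\in\mathcal H$. By Lemma 2(b), the component $\mathcal C''$ of this face in $\mathbb G(q'')$ is contained in $\mathcal H$. It therefore contains only singular faces.

Since $v^Tq''=\beta+\varepsilon A_jv\neq\beta$, no face of $\mathcal C$ is a node of $\mathbb G(q'')$. Every face in $\mathcal C''$ is therefore a proper face of some member of $\mathcal C$. This contradicts the choice of $(q,\mathcal C)$. ∎
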